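# Higher-Order Standardized Residuals: Sharp Sample Complexity of Conformal Prediction under Well-Conditioned Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two common routes to multivariate conformal prediction are to standardize residuals by two moments or to estimate an entire density. We determine what can be achieved in between, when the standardized residual in $\mathbb R^k$ is independent of the features and has an unknown density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$, for a fixed $\kappa>1$. Suppose that there are $k^D$ samples, with $D$ above a constant, and that $p$ outputs are predicted after the others are revealed. We show that the minimax excess log-volume over the oracle set has order $\min\{p/D,\ k/D^2\}$, whenever this exceeds a constant multiple of $\sqrt p$. For one hidden output and $D\le\sqrt k$, the minimax conditional coverage error of intervals has order $D^{-1/2}$. Both rates are attained using a polynomial score that is computed from moments and extends the Mahalanobis score. For the full output, matching the oracle's volume with a fixed slack in the coverage level takes $k^{\Theta(k^{1/4})}$ samples, whereas estimating the density takes $k^{\Theta(k^{1/2})}$. In this model, prediction is therefore superpolynomially easier than density estimation.

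## 1 Introduction

A conformal set has the prescribed marginal coverage for any score, but its volume and conditional coverage depend on the score. For a response $Y\in\mathbb R^k$ with features $X$, an accurate density estimate gives a nearly ideal score (Lei et al., 2013; Izbicki et al., 2022). Braun et al. (2025) propose a cheaper one: the norm of the standardized residual
$$U=\Sigma(X)^{-1/2}(Y-f(X)).$$
It uses two moments, and it can be updated in closed form when outputs are revealed or projected. They argue that density estimation asks for more than prediction needs. They also leave unquantified what is gained when the moments of $U$, but not its law, are independent of $X$.

This raises the question of how much of a distribution must be learned in order to predict well. We answer it, up to constants in the exponent of the sample size, for the nonparametric class
$$\mathcal L_\kappa=\big\{\text{densities }e^{-V}\text{ on }\mathbb R^k:\ I\preceq\nabla^2V\preceq\kappa I,\ \ |\mathbb EU|\le k\big\}.$$
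The Hessian bounds are understood in the sense of convexity, and the bound on the mean is only a normalization. Throughout, $f$ and $\Sigma$ are given, $\kappa>1$ and the miscoverage level $\alpha\in(0,1/2)$ are fixed, and $k$ is large.

When $U$ is independent of $X$, each goal below has sample complexity $k^{\Theta(D)}$. The normalized volume of a set in $\mathbb R^p$ is the $p$-th root of its volume.

| Goal | Exponent $D$ | Range |
|---|---|---|
| Full output, normalized volume within $e^\varepsilon$ of the oracle | $\varepsilon^{-1/2}$ | $Ck^{-1/2}\le\varepsilon\le c$ |
| The same for $p$ outputs, given the other $k-p$ | $\min\{\varepsilon^{-1},\sqrt{k/(p\varepsilon)}\}$ | $Cp^{-1/2}\le\varepsilon\le c$ |
| Interval for one output given the others, mean conditional coverage error $\varepsilon$ | $\varepsilon^{-2}$ | $k^{-1/4}\le\varepsilon\le c$ |
| Full output, volume at most that of the oracle at level $1-\alpha+\delta$ | $k^{1/4}$ | fixed $\delta\in(0,\alpha)$ |
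| Density estimate with expected $L^1$ error $1/2$ | $k^{1/2}$ | |

In the volume rows, the set must have marginal coverage $1-\alpha$ and meet the volume bound with probability at least $3/4$.

**Summary of contributions.** In this paper we:

- Construct a polynomial score from the first $2d$ moments of $U$. One table of moments serves all revealed patterns and linear projections (Section 2).
- Bound the volume of its conformal sets, and show that order $k^{1/4}$ moments suffice to match the oracle with a slack in level (Section 3).
- Bound the conditional coverage error for a $p$-dimensional target by $O(\sqrt{p/d})$, when the conditional laws of $U$ lie in $\mathcal L_\kappa$ and only their first $2d$ moments are independent of $X$ (Section 4).
- Prove lower bounds that match every row of the table, with no logarithmic loss in the exponent (Section 5).

**Related work.** Efficiency of density-based conformal sets is studied by Lei et al. (2013), Izbicki et al. (2022) and, in a minimax framework, Ohn (2026). In high dimension, Gao et al. (2025) compete in normalized volume with the best ball, for arbitrary distributions. We restrict the distribution and compete with all measurable sets. For general log-concave laws, density estimation suffers from the curse of dimensionality (Kim and Samworth, 2016), and polynomially many samples do not determine the volume of a convex body (Eldan, 2011).

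The closest work concerns polynomial approximation. Bizeul and Klartag (2025) obtain the rate $\log k/\log n$ for Lipschitz regression under designs that admit Gaussian-rate approximation. That strongly log-concave measures have this property was announced by the same authors and is proved in [GR]; see also [LD, Theorem 40]. The heat-flow argument rests on Klartag and Putterman (2023), and [LD] credits its outline to Chandrasekaran et al. Our Lemma I.2 is this argument, included for completeness. The paper [LD] uses these tools to compare learning a distribution with learning its score. Our unconditional density bounds may overlap with it, and we claim no priority for them. Our contributions are the conditional bound $\min\{p/d,k/d^2\}$ and the matching results for prediction sets.

The formula for our score combines score matching (Hyvärinen, 2005) with the likelihood bound for diffusion models (Song et al., 2021; Huang et al., 2021). Chen et al. (2024) use piecewise polynomial score estimates to learn Gaussian mixtures.

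**Background on conformal prediction.** The i.i.d. data $\mathcal D$ are split into $n_1$ training points and $n_2$ calibration points. A score is fitted on the first part. The conformal set consists of the responses whose score is at most $\hat q$, the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest calibration score. Its marginal coverage is at least $1-\alpha$ for every distribution (Vovk et al., 2005). All our sets have this guarantee.

**Notation.** We identify laws with their densities, and write $\gamma$ for the standard Gaussian law and $Z$ for an independent draw from it. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm, or the volume of a set, and $\|\cdot\|$ is the $L^2$ norm under the law in question. The space of polynomials of degree at most $d$ is $\mathcal P_d$. Unless called absolute, the constants $c,C,k_0$ may depend on $\kappa$ and on the fixed coverage levels.

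## 2 Higher-order standardized residuals

### 2.1 Method

A *query* reveals $BY$ and asks for $MY\in\mathbb R^p$, where the rows of $B$ and $M$ together are linearly independent. At a feature value $x$, apply Gram–Schmidt to the rows of $B\Sigma(x)^{1/2}$ and then to those of $M\Sigma(x)^{1/2}$. This gives a matrix $O_x$ with orthonormal rows, and we set
$$G=(R,H)=O_xU.$$
Observing $R$ is equivalent to observing $BY$. Given $R$, the hidden part $H\in\mathbb R^p$ is an invertible affine function of $MY$. Coverage and volume ratios can therefore be computed in terms of $H$. For the full output, we take $R$ empty and $H=U$.

We add noise to the hidden part only:
$$G_t=\big(R,\ e^{-t}H+\sqrt{1-e^{-2t}}\,Z\big),\qquad \mathcal T_tg(r,h)=\mathbb E[g(G_t)\mid G=(r,h)].$$
For a polynomial map $q(r,h)\in\mathbb R^p$, put
$$\mathcal J(q)=|q|^2+2\langle h,q\rangle-2\operatorname{div}_hq.$$
Let $q_t$ minimize $\mathbb E\,\mathcal J(q)(G_t)$ over $\mathcal P_d^p$. If $\mathbf m$ lists the monomials of degree at most $d$, the coefficients $\theta_i$ of the $i$-th coordinate of $q_t$ solve
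$$\mathbb E[\mathbf m\mathbf m^\top(G_t)]\,\theta_i=\mathbb E[(\partial_{h_i}\mathbf m-h_i\mathbf m)(G_t)].\tag{1}$$
This linear system involves only the moments of $U$ up to order $2d$. The *standardized residual of order $d$* is the polynomial
$$S(r,h)=\frac{|h|^2}2+\frac p2\log(2\pi)+\int_0^T\mathcal T_t\mathcal J(q_t)(r,h)\,dt,\tag{2}$$
whose degree is at most $2d$.

To compute it, take $T=4\log k$ and substitute estimated moments in (1). Hold $q_t$ constant between the points of a grid of mesh $k^{-Ad}$, where $A$ is an absolute constant, and set $q_t=0$ if the system is singular. The integrals in (2) are then elementary, and the computation takes $k^{O(d)}$ arithmetic operations. Let $\hat e$ be the estimate of $\mathbb ES(R,H)$ obtained from the same moments. Both $S$ and $\hat e$ depend on $x$ through $O_x$.

### 2.2 Theoretical guarantees

Write $\mu(h\mid r)$ for the conditional density of $H$. Proofs for this section are in Appendix I.

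**Theorem 2.1.** *Let $k\ge\max(\kappa,4)$ and $1\le d\le k$.*

*(a) Whatever moments are supplied, $\int e^{-S(r,h)}dh\le1$ for every $r$.*

*(b) Suppose that the law of $U$ lies in $\mathcal L_\kappa$, and that the supplied moments up to order $2d$ have errors at most $k^{-Ad}$. Then, for every query, $|\hat e-\mathbb ES|\le1$ and*
$$\mathbb E\big[S(R,H)+\log\mu(H\mid R)\big]\le\Delta:=(\kappa-1)^2\min\Big\{\frac p{2d},\frac{2k}{d^2}\Big\}+k^{-2}.$$

The term $k/d^2$ is the rate one would expect if $V$ had three controlled derivatives. We assume only two. The third is obtained on average along the flow, because the squared norm of the Hessian can decrease by at most $O(k)$ in total.

**Remark 2.2.** Take $d=1$, exact moments, no grid and $T=\infty$. Then $S$ is unchanged if $U$ is replaced by the Gaussian vector with the same two moments. For that vector the regressions are exact, and Lemma I.1 shows that $S$ is its negative conditional log-density. Thus $d=1$ gives the Mahalanobis, revealed-output and projected scores of Braun et al. (2025), up to an increasing transformation at each $x$.

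### 2.3 Learning the moments

We use the empirical moments of the training residuals, under the following condition.

**Assumption 2.3.** For almost every $x$, the law of $U$ given $X=x$ lies in $\mathcal L_\kappa$, and its moments up to order $2d$ do not depend on $x$. Moreover, $k\ge k_0$, $1\le d\le k$ and $n_1,n_2\ge k^{A'd}$, for a sufficiently large absolute constant $A'$.

Under this assumption, the empirical moments have the accuracy required in Theorem 2.1(b) with probability at least $1-k^{-2}$. On that event, the theorem applies to the conditional law at almost every $x$. A total of $k^D$ samples allows $d$ to be proportional to $D$, for $C\le D\le k$.

## 3 Volume of the prediction sets

Let $\mathrm v_\beta(x,r)$ be the smallest volume of a measurable set that contains $H$ with conditional probability at least $\beta$. Let $C_\alpha(x,r)$ be the conformal set of the score $S-\hat e$. Proofs for this section and the next are in Appendix II.

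**Theorem 3.1.** *Under Assumption 2.3, for any query, with probability at least $3/4$ over the data and the test values $(X,R)$,*
$$\log\frac{|C_\alpha(X,R)|}{\mathrm v_{1-\alpha}(X,R)}\le C\Big(\min\Big\{\frac pd,\frac k{d^2}\Big\}+\sqrt p\Big).$$

Apart from the fluctuation term, the cost per predicted output is $d^{-2}$ for the full vector. It rises to $d^{-1}$ when fewer than $k/d$ outputs remain hidden. Section 5 shows that this change is unavoidable.

A normalized volume close to optimal still allows an exponentially large ratio of volumes. The next result removes that factor.

**Theorem 3.2.** *Under Assumption 2.3, suppose also that $U$ is independent of $X$, with density $\mu$, and consider the full output.*

*(a) Fix $\delta\in(0,\alpha)$. If $d\ge Ck^{1/4}$, then $|C_\alpha|\le\mathrm v_{1-\alpha+\delta}$ with probability at least $3/4$.*

*(b) We have $\mathbb E\int|e^{-S}-\mu|\le2(\kappa-1)\sqrt k/d+3/k$.*

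## 4 Partially revealed outputs and projections

Suppose that most measurements in a medical panel have been taken, and an interval is needed for a remaining measurement or for a linear risk index. Its coverage should be close to $1-\alpha$ given everything already observed.

**Method.** Normalize $e^{-S(r,\cdot)}$ to a density $\hat\mu(\cdot\mid r)$. For $p=1$, conformalize the score $|2\hat F(h\mid r)-1|$, where $\hat F$ is the distribution function of $\hat\mu$ (Chernozhukov et al., 2021). The resulting sets are intervals. For $p>1$, use the HPD score $\hat\mu(\{S(r,\cdot)\le S(r,h)\}\mid r)$ of Izbicki et al. (2022). These scores require integration over the $p$ hidden coordinates only. Denote the conformal set by $C'_\alpha$.

**Theorem 4.1.** *Under Assumption 2.3, for any query,*
$$\mathbb E\,\Big|\mathbb P\big(H\in C'_\alpha(X,R)\mid\mathcal D,X,R\big)-(1-\alpha)\Big|\le(\kappa-1)\sqrt{\frac pd}+\frac4k.$$

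The bound does not grow with the number of revealed outputs, and the shape of the noise may depend on $X$.

## 5 Lower bounds

The lower bounds hold even without features. Let $Y=U$, let $H$ be its last $p$ coordinates, and let $R$ be the others. A *method* is any procedure, possibly randomized, that uses $n$ fully observed samples. It need not be conformal or computationally efficient. We include its internal randomness in $\mathcal D$.

**Theorem 5.1.** *Let $k\ge k_0$, $1\le D\le\sqrt k$ and $n\le k^D$.*

*(a) Fix $\beta\in(0,1)$, and suppose that $\min\{p/D,k/D^2\}\ge C\sqrt p$. For every method $\hat C$ with marginal coverage at least $1-\alpha$ throughout $\mathcal L_\kappa$, there is a law in $\mathcal L_\kappa$ under which, with probability at least $0.4$,*
$$\log\frac{|\hat C(R)|}{\mathrm v_\beta(R)}\ge c\min\Big\{\frac pD,\frac k{D^2}\Big\}.$$

*(b) Let $p=1$. For every method $\hat I$ that outputs intervals, there is a law in $\mathcal L_\kappa$ with*
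$$\mathbb E\,\big|\mathbb P(H\in\hat I(R)\mid\mathcal D,R)-(1-\alpha)\big|\ge cD^{-1/2}.$$

*(c) If $D\le c\sqrt k$, every density estimator has expected $L^1$ error at least $0.9$ for some law in $\mathcal L_\kappa$.*

The proof, in Appendix III, lets some outputs depend on the others through a random function with much of its variance in degrees above a multiple of $D$. The resulting potential has controlled curvature only at typical points. A convex envelope repairs it elsewhere, at a negligible cost in total variation.

The table in the introduction follows by solving for $d$ and $D$. Its first two rows come from Theorems 3.1 and 5.1(a), and its third from Theorems 4.1 and 5.1(b). The fourth comes from Theorems 3.2(a) and 5.1(a), with $p=k$ and $\beta=1-\alpha+\delta$. The last comes from Theorems 3.2(b) and 5.1(c).

## 6 Conclusions

For well-conditioned log-concave noise, standardizing by higher moments attains the optimal order of the sample-size exponent for each goal in the table. In particular, there are sample sizes at which conformal sets match the oracle's volume, up to a slack in level, while every density estimator still fails in the worst case.

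The constants in our exponents are not optimized, and the lower bounds show that high accuracy is expensive for any method. We take $f$ and $\Sigma$ as given, and we use both bounds on $\nabla^2V$. We do not determine the sharp rates for general log-concave noise, or the excess log-volume below the scale $\sqrt p$.

## Appendix I. Approximating the log-density

We use the following standard facts (Bakry et al., 2014). If $\nabla^2V\succeq I$, then $\operatorname{Var}g\le\mathbb E|\nabla g|^2$, and Lipschitz functions have Gaussian concentration. For $\mathsf L=\operatorname{tr}\nabla^2-\langle\nabla V,\nabla\rangle$, Bochner's identity reads
$$\|\mathsf Lu\|^2=\mathbb E|\nabla^2u|^2+\mathbb E\langle\nabla^2V\,\nabla u,\nabla u\rangle.$$
The bounds $I\preceq\nabla^2V\preceq\kappa I$ are preserved by products, rotations, conditioning and marginalization. For marginals, the lower bound is Prékopa's theorem, and the upper bound holds because mixtures of log-convex functions are log-convex. In particular, they hold for $G_t$.

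### I.1 An identity for the score

**Lemma I.1.** *Fix $r$, and let $S$ be given by (2) for any polynomials $q_t$ of degree at most $d$ with bounded measurable coefficients. Let $\nu$ be a law on $\mathbb R^p$ with all moments and with $\mathrm{KL}(\nu\|\gamma)<\infty$. Let $\nu_t=e^{-\chi_t}\gamma$ be its Ornstein–Uhlenbeck evolution. Then*
$$\mathbb E_\nu[S(r,\cdot)+\log\nu]=\mathrm{KL}(\nu_T\|\gamma)+\int_0^T\mathbb E_{\nu_t}|q_t(r,\cdot)-\nabla\chi_t|^2dt.$$

*Proof.* The left side equals $\mathrm{KL}(\nu\|\gamma)+\int_0^T\mathbb E_{\nu_t}\mathcal J(q_t)\,dt$. Integration by parts gives
$$\mathbb E_{\nu_t}\mathcal J(q_t)=\mathbb E_{\nu_t}\big[|q_t|^2-2\langle q_t,\nabla\chi_t\rangle\big].$$
De Bruijn's identity gives $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu_T\|\gamma)+\int_0^T\mathbb E_{\nu_t}|\nabla\chi_t|^2dt$. Combine these equations. ∎

Take $\nu$ proportional to $e^{-S(r,\cdot)}$ on a ball. The lemma gives $-\log\int_{\rm ball}e^{-S}\ge0$. Letting the ball grow proves Theorem 2.1(a).

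### I.2 Two commuting flows

Let $\mu_{t,s}=e^{-\psi_{t,s}}\gamma$ be the law of
$$G_{t,s}=e^{-s}G_t+\sqrt{1-e^{-2s}}\,Z',$$
where the new Gaussian noise $Z'$ acts on all coordinates. Write $\Psi=\nabla^2\psi$, so that $0\preceq\Psi\preceq(\kappa-1)I$.

The flows in $t$ and $s$ commute. Each has a generator $\mathcal A_P=\operatorname{tr}(P\nabla^2)-\langle Pz,\nabla\rangle$. For $t$, the matrix $P$ is the projector on the hidden coordinates, and for $s$ it is the identity. Put $\Box_P=\mathcal A_P-2\langle P\nabla\psi,\nabla\rangle$. If $\partial$ is the derivative along the corresponding flow, then
$$\partial\psi=\mathcal A_P\psi-|P\nabla\psi|^2,\qquad \partial\!\int\!\phi\,d\mu=\int(\partial-\Box_P)\phi\,d\mu.\tag{3}$$
The second formula uses $\int\mathcal A_P\phi\,d\mu=\int\langle P\nabla\psi,\nabla\phi\rangle\,d\mu$.

We differentiate only at $s>0$. There, all functions below are smooth, and their derivatives are expressed through posterior moments of polynomial growth (see the proof of Lemma 2.2 in Klartag and Putterman, 2023). Since $\mu_{t,s}$ has Gaussian tails, differentiation under the integral and integration by parts are justified.

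Fix $t$, and define $Q_sg(z)=\mathbb E[g(G_t)\mid G_{t,s}=z]$. Let $\mathsf L_s$ be the operator $\mathsf L$ of $\mu_{t,s}$.

**Lemma I.2.** *For continuous $g$ of polynomial growth,*
$$\operatorname{dist}_{L^2(\mu_{t,0})}(g,\mathcal P_d)\le2\int_0^\infty e^{-(d+1)s}\|\mathsf L_sQ_sg\|\,ds,\tag{4}$$
$$\int_0^\infty\|\mathsf L_sQ_sg\|^2ds\le\frac12\limsup_{s\to0}\|\nabla Q_sg\|^2.\tag{5}$$

*Proof.* The function $u=Q_sg$ solves $\partial_su=\Box_Iu$. Put $\mathsf N=\|u\|^2$ and $\mathsf E=\|\nabla u\|^2$. By (3) and Bochner's identity,
$$\mathsf N'=-2\mathsf E,\qquad \mathsf E'=-2\|\nabla^2u\|^2-2\mathbb E\langle(I+2\Psi)\nabla u,\nabla u\rangle\le-2\|\mathsf L_su\|^2.$$
This proves (5). Since $\mathsf E^2\le\mathsf N\|\mathsf L_su\|^2$, it also shows that $\log\mathsf N$ is convex. Here $\mathsf N>0$ unless $g=0$, because Gaussian convolution is injective.

Apply this to the residual $w$ of $g$ after projection on $\mathcal P_d$. Observing $G_{t,s}$ is equivalent to observing $\epsilon\bar G+Z$, where $\bar G=G_t-\mathbb EG_t$ and $\epsilon^{-2}=e^{2s}-1$. The density of that observation with respect to $\gamma$ is
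$$\mathbb E\,e^{\epsilon\langle z,\bar G\rangle-\epsilon^2|\bar G|^2/2}\ge e^{-\epsilon^2\mathbb E|\bar G|^2/2}.$$
Bayes' formula and Gaussian integration therefore give, for an independent copy $G'_t$,
$$\|Q_sw\|^2\le e^{\epsilon^2\mathbb E|\bar G|^2/2}\ \mathbb E\big[w(G_t)w(G'_t)\,e^{\epsilon^2\langle\bar G,\bar G'\rangle}\big].$$
The Taylor terms of the last exponential up to order $d$ contribute zero. By the Gaussian tails, the right side is $O(e^{-2(d+1)s})$ as $s\to\infty$. Log-convexity then forces
$$\|Q_sw\|\le e^{-(d+1)s}\|w\|\quad\text{for all }s>0.$$
Finally, polarizing $\mathsf N'=-2\mathsf E$ and integrating by parts gives
$$\|w\|^2=\langle g,w\rangle=-2\int_0^\infty\langle\mathsf L_sQ_sg,\,Q_sw\rangle\,ds,$$
which implies (4). ∎

**Lemma I.3.** *We have*
$$\int_0^\infty\operatorname{dist}^2(\nabla_h\psi_{t,0},\mathcal P_d^p)\,dt\le(\kappa-1)^2\min\Big\{\frac p{2d},\frac{2k}{d^2}\Big\}.$$

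*Proof.* Let $P$ be the hidden projector, and fix $s>0$. Differentiating the first equation of (3) twice gives
$$(\partial_t-\Box_P)\Psi=-2\Psi P\Psi-P\Psi-\Psi P.\tag{6}$$
It follows that $\partial_t\mathbb E\operatorname{tr}(P\Psi)\le-2\,\mathbb E\operatorname{tr}(P\Psi)$. Hence
$$\mathbb E\operatorname{tr}(P\Psi_{t,s}^2)\le(\kappa-1)\,\mathbb E\operatorname{tr}(P\Psi_{t,s})\le(\kappa-1)^2p\,e^{-2t}.\tag{7}$$
Equation (6) also gives
$$\partial_t\mathbb E|\Psi|^2=-2\,\mathbb E|\nabla_h\Psi|^2-4\,\mathbb E\operatorname{tr}(P\Psi^2+P\Psi^3).$$
By Bochner's identity, $\|\mathsf L\nabla_h\psi\|^2=\mathbb E|\nabla_h\Psi|^2+\mathbb E\operatorname{tr}(P\Psi^2+P\Psi^3)$. All these terms are nonnegative, so
$$\int_0^\infty\|\mathsf L\nabla_h\psi_{t,s}\|^2dt\le\frac12\mathbb E|\Psi_{0,s}|^2\le\frac12(\kappa-1)^2k.\tag{8}$$

The commutation of the gradient with the Ornstein–Uhlenbeck semigroup gives $Q_s\nabla_h\psi_{t,0}=e^s\nabla_h\psi_{t,s}$. Apply Lemma I.2 to each coordinate of $\nabla_h\psi_{t,0}$. By Cauchy–Schwarz, (4), (5) and (7),
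$$\operatorname{dist}^2(\nabla_h\psi_{t,0},\mathcal P_d^p)\le\frac{(\kappa-1)^2p\,e^{-2t}}{d+1}.$$
Integrating in $t$ gives the first bound. Applying Cauchy–Schwarz in (4) with the weight $e^{-ds}$ gives instead
$$\operatorname{dist}^2(\nabla_h\psi_{t,0},\mathcal P_d^p)\le\frac4d\int_0^\infty e^{-ds}\|\mathsf L\nabla_h\psi_{t,s}\|^2ds.$$
Integrating in $t$ and using (8) gives the second. ∎

### I.3 Estimated moments

*Proof of Theorem 2.1(b).* Call a quantity *moderate* if it is at most $k^{Cd}$, with $C$ absolute and independent of $A$. Concentration gives $(\mathbb E|U|^j)^{1/j}\le Ck$ for $j\le4d$, so these moments are moderate. Each entry of (1) is a polynomial in $e^{-t}$ that is linear in the moments of $U$, with a moderate sum of absolute coefficients. The entries, and their Lipschitz constants in $t$ and in the moments, are therefore moderate, uniformly in $O_x$.

We next bound the inverse of the Gram matrix in (1). Let $\mu=e^{-V}$ be the law of $G_t$, and let $g\in\mathcal P_d$. From any point $z$, move along the $i$-th axis in a direction in which the derivative of $V$ at $z$ is nonpositive. Over a segment of length $\kappa^{-1/2}$, the density stays above $e^{-1/2}\mu(z)$. The Markov and Nikolskii inequalities give $|b'(0)|\le2d^2(d+1)\|b\|_{L^2[0,1]}$ for univariate $b\in\mathcal P_d$. Thus, with $C$ absolute,
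$$|\partial_ig(z)|^2\mu(z)\le C\kappa^{3/2}d^6\int_{|u|\le\kappa^{-1/2}}(g^2\mu)(z+ue_i)\,du.$$
Integrating in $z$ gives $\|\partial_ig\|\le C\sqrt\kappa\,d^3\|g\|$. Iterate this bound, and take expectations in Taylor's formula
$$\partial^{\mathbf a}g(0)=\sum_{\mathbf b}\partial^{\mathbf a+\mathbf b}g(z)\frac{(-z)^{\mathbf b}}{\mathbf b!}.$$
By Cauchy–Schwarz, every coefficient of $g$ is at most a moderate multiple of $\|g\|$. So the inverse Gram matrix has moderate norm.

The exact solution of (1) is the projection of $\nabla_h\psi_{t,0}$ on $\mathcal P_d^p$. By the preceding bounds, moment errors and the time grid change this solution by at most $k^{(C-A)d}$, both in coefficients and in $L^2$. For large $A$, its squared error integrates over $[0,T]$ to at most $k^{-2}/2$. The coefficients of $S$ are moderate, so also $|\hat e-\mathbb ES|\le1$.

Apply Lemma I.1 to $\nu=\mu(\cdot\mid r)$ and average over $r$. By the Gaussian logarithmic Sobolev inequality, the terminal term is at most
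$$\tfrac12e^{-2T}\,\mathbb E|\nabla\psi_{0,0}|^2\le k^{-8}(\kappa k+k^2+k)\le k^{-2}/2.$$
Pythagoras' theorem and Lemma I.3 bound the integral term. ∎

The probability claim in Section 2.3 follows from Chebyshev's inequality and a union bound, since the number of moments and their variances are moderate.

## Appendix II. Proofs of the upper bounds

Condition on training data for which Theorem 2.1(b) applies. Put $\ell=-\log\mu(H\mid X,R)$ and $\zeta=S-\ell$. Theorem 2.1(a) gives $\mathbb E[e^{-\zeta}\mid X]\le1$, so $\mathbb P(\zeta<-u\mid X)\le e^{-u}$. Together with Theorem 2.1(b), this yields
$$0\le\mathbb E[\zeta\mid X]\le\Delta,\qquad\mathbb E[\zeta_+\mid X]\le\Delta+1.\tag{9}$$
Theorem 2.1(a) also gives, for every $u$,
$$|\{h:S(r,h)\le u\}|\le e^u.\tag{10}$$

**Proof of Theorem 3.1.** Fix $X$, and let $V$ be the potential of $G$. Integration by parts gives $\mathbb E|\nabla_h\ell|^2\le\kappa p$. Since $\nabla_r\ell=\nabla_rV-\mathbb E[\nabla_rV\mid R]$, the conditional Poincaré inequality gives
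$$\mathbb E|\nabla_r\ell|^2\le\mathbb E|\nabla_h\nabla_rV|^2\le\kappa^2p.$$
Hence $\operatorname{Var}(\ell\mid X)\le2\kappa^2p$.

Let $\bar\ell=\mathbb E[\ell\mid X]$. By (9), we have $\bar\ell-1\le\hat e\le\bar\ell+\Delta+1$, and
$$\mathbb E(S-\hat e)_+\le b:=\Delta+2+\kappa\sqrt{2p}.$$
At least $\lfloor\alpha(n_2+1)\rfloor\ge\alpha n_2/2$ calibration scores are at least $\hat q$. Therefore $\mathbb E\hat q_+\le2b/\alpha$. By (10), with probability at least $0.9$,
$$\log|C_\alpha|\le\bar\ell+\Delta+1+20b/\alpha.$$

With probability at least $0.95$, we have $\mathbb E[(\ell-\bar\ell)^2\mid X,R]\le40\kappa^2p$. On that event, any set of conditional probability at least $1/2$ has mass at least $1/4$ in the region $\ell\ge\bar\ell-13\kappa\sqrt p$. Consequently,
$$\mathrm v_{1-\alpha}(X,R)\ge\tfrac14e^{\bar\ell-13\kappa\sqrt p}.$$
Combining the two bounds proves the claim, with failure probability at most $0.15+k^{-2}$. ∎

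**Proof of Theorem 3.2.** (a) Here $\ell=V(U)$. We first show that its quantiles are well separated. Let $u_*$ minimize $V$, and put $W=\langle U-u_*,\nabla V(U)\rangle$. Integration by parts gives
$$\mathbb E[(W-k)g(U)]=\mathbb E\langle U-u_*,\nabla g(U)\rangle.$$
Taking $g=1$ shows that $\mathbb E|U-u_*|^2\le\mathbb EW=k$. Taking $g=W$ then gives $\operatorname{Var}W\le(1+\kappa)k$. Taking $g=\min\{(V-a)_+,\,b-a\}$ gives
$$\mathbb E[W\mathbf 1\{a<\ell<b\}]\le(b-a)\,\mathbb E|W-k|,$$
and hence
$$\mathbb P(a<\ell<b)\le(b-a+1)\sqrt{(1+\kappa)/k}.$$
The law of $\ell$ is continuous. Writing $\ell_j$ for its quantile at level $1-\alpha+j\delta/4$, we obtain
$$\ell_3-\ell_2\ge\frac{\delta\sqrt k}{4\sqrt{1+\kappa}}-1.\tag{11}$$

By (9), $S\le\ell_2+4(\Delta+1)/\delta$ with probability at least $1-\alpha+\delta/4$. Hoeffding's inequality for the calibration sample and (10) show that, with probability at least $0.9$,
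$$\log|C_\alpha|\le\ell_2+4(\Delta+1)/\delta.$$
Any set of probability $1-\alpha+\delta$ has mass at least $\delta/4$ in $\{V>\ell_3\}$. Thus $\mathrm v_{1-\alpha+\delta}\ge(\delta/4)e^{\ell_3}$. By (11), the claim follows once $k$ is large and $\Delta\le c\sqrt k$, which holds for $d\ge Ck^{1/4}$.

(b) Complete $e^{-S}$ to a probability measure by placing its missing mass at an extra point. Pinsker's inequality gives $\int|e^{-S}-\mu|\le\sqrt{2\Delta}$. The exceptional training event contributes at most $2k^{-2}$. ∎

**Proof of Theorem 4.1.** Normalizing $e^{-S}$ can only increase it, so the mean conditional Kullback–Leibler divergence from $\mu$ to $\hat\mu$ is at most $\Delta$. Let $\tau(x,r)$ be their total variation distance. Then $\mathbb E\tau\le\sqrt{\Delta/2}$.

Under $\hat\mu(\cdot\mid r)$, the score is uniform on $[0,1]$. For the HPD score, this holds because the nonconstant polynomial $S(r,\cdot)$ has null level sets. The true conditional distribution function $F_{x,r}$ of the score is therefore continuous and within $\tau(x,r)$ of the identity. Its average $F$ is within $\mathbb E\tau$ of the identity. Since $F(\hat q)$ is a uniform order statistic,
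$$\mathbb E|F_{X,R}(\hat q)-(1-\alpha)|\le2\,\mathbb E\tau+\mathbb E|F(\hat q)-(1-\alpha)|\le\sqrt{2\Delta}+2/\sqrt{n_2}.$$
Use $n_2\ge k^2$, and add $k^{-2}$ for the exceptional training event. ∎

## Appendix III. Proofs of the lower bounds

All $o(1)$ terms refer to $k\to\infty$, uniformly over the stated ranges. We construct laws whose potentials have Hessians between $(1-\lambda)I$ and $(1+\lambda)I$, for a small constant $\lambda$. Multiplying $U$ by $\sqrt{1-\lambda}$ then gives the bounds required in $\mathcal L_\kappa$, and changes none of the losses.

Write $U=(\xi,\eta)\in\mathbb R^N\times\mathbb R^{N'}$, where $N'=\min\{p,\lfloor k/2\rfloor\}$ and $N=k-N'$. For part (c), take $p=k$. Set $m=2\lceil6D\rceil$.

### III.1 A random function

Let $\mathsf G:\mathbb R^N\to\mathbb R^{N'}$ be the stationary Gaussian field
$$\mathsf G(u)=e^{-|u|^2/2}\sum_{j\ge0}\frac{T_j[u^{\otimes j}]}{\sqrt{j!}},$$
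where the arrays $T_j$ have independent standard Gaussian entries. Its coordinates are independent, with covariance $e^{-|u-u'|^2/2}$. For an amplitude $a\le1$, define
$$F(\xi)=a\,\mathsf G\big(\sqrt{m/N}\,\xi\big).$$

**Lemma III.1.** *There is an absolute constant $K$ such that, for each fixed $\xi$, with probability at least $1-e^{-N}$, the following hold for all $u$:*
$$|F(\xi+u)-F(\xi)|\le Ka\sqrt m\,|u|,\qquad |F(\xi+u)-F(\xi)-\nabla F(\xi)u|\le\frac{Kam}{\sqrt N}|u|^2.\tag{12}$$

*Proof.* By stationarity, take $\xi=0$. For $j\in\{0,1,2\}$ and $b\ge1$, consider the process $\langle v,\nabla^j\mathsf G(u)[w^{\otimes j}]\rangle$, indexed by $|u|\le b$ and unit vectors $v,w$. Its variance is at most $3$. Its $L^2$ increments are at most an absolute multiple of the Euclidean distance between indices.

The Sudakov–Fernique inequality and Gaussian concentration bound its supremum by $Cb\sqrt N$, except with probability $e^{-b^2N}/10$. Use this for $j=1,2$ with $b=1$, and for $j=0$ with $b=1,2,4,\dots$. It follows that
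$$|\mathsf G(u)-\mathsf G(0)|\le K\sqrt N|u|,\qquad|\mathsf G(u)-\mathsf G(0)-\nabla\mathsf G(0)u|\le K\sqrt N|u|^2.$$
For $|u|\le1$ this is Taylor's formula, and for $|u|>1$ it is the triangle inequality. Rescaling gives (12). ∎

Given $F$ and a small constant $c_0$, define a law $P_F=e^{-\phi}\gamma$ in one of two ways. In both, $\xi$ is standard Gaussian.

*Location model, for (a) and (c).* Let $\eta=F(\xi)+Z$, with
$$\rho=2\sqrt{\max\{N',N/m\}},\qquad a=\frac{2c_0\sqrt N}{m\rho}.$$
Then $\phi=|F|^2/2-\langle\eta,F\rangle$, we have $a\sqrt m\le c_0$, and
$$N'a^2=c_0^2\min\{N'/m,\,N/m^2\}\ge c\min\{p/D,\,k/D^2\}.\tag{13}$$

*Scale model, for (b).* Let $a=m^{-1/2}$ and
$$e^{-\phi}=1+c_0\sin(F(\xi))\big(\sqrt2\,e^{-\eta^2/2}-1\big).$$

### III.2 Repairing the curvature

**Lemma III.2.** *In each case of Theorem 5.1, with probability $1-O(k^{-1/2})$ over $F$, there is a law $\tilde P_F$ whose potential has Hessian between $(1-\lambda)I$ and $(1+\lambda)I$, whose mean has norm at most $k$, and which satisfies $(n+1)\,\mathrm{TV}(P_F,\tilde P_F)\le k^{-1}$. Here $\lambda$ is an absolute multiple of $c_0$.*

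*Proof.* Call $\xi$ *good* if $|\xi|\le2\sqrt N$ and (12) holds at $\xi$. By Lemma III.1 and Markov's inequality, with the stated probability,
$$\gamma(\xi\text{ is not good})\le e^{-N/4},\qquad\int|F|^2d\gamma\le k^{3/2}.$$
Fix such an $F$. Let $\Omega$ consist of the pairs $(\xi,\eta)$ with $\xi$ good. In the location model, require also $|\eta-F(\xi)|\le\rho$. We claim that, for $z\in\Omega$ and every $z'$,
$$|\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle|\le\tfrac\lambda2|z'-z|^2.\tag{14}$$

Write $z'-z=(u,w)$ and $J=F(\xi+u)-F(\xi)$. In the location model, the remainder equals
$$-\langle\eta-F(\xi),\,J-\nabla F(\xi)u\rangle-\langle w,J\rangle+\tfrac12|J|^2.$$
Now (14) follows from (12), since $a\sqrt m\le c_0$ and $\rho am/\sqrt N=2c_0$. In the scale model, $\phi$ is a function of $(F,\eta)$ whose first and second derivatives are $O(c_0)$. The remainder is then at most $Cc_0(J^2+w^2+|J-\nabla F(\xi)u|)$, and (12) again suffices because $m\le N$.

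We now use the convex-envelope construction of Azagra et al. (2018). Let $\phi^+(z')$ be the infimum over $z\in\Omega$ of
$$\phi(z)+\langle\nabla\phi(z),z'-z\rangle+\tfrac\lambda2|z'-z|^2,$$
and let $\phi^-(z')$ be the supremum of the same expression with $-\lambda$ in place of $\lambda$. By (14),
$$\phi^-\le\phi\le\phi^+,\qquad\phi^+-\phi^-\le\lambda\operatorname{dist}(\cdot,\Omega)^2.$$
Let $g$ be the convex envelope of $\phi^++\frac\lambda2|\cdot|^2$. It dominates the convex function $\phi^-+\frac\lambda2|\cdot|^2$. The second differences of $\phi^++\frac\lambda2|\cdot|^2$ with step $v$ are at most $2\lambda|v|^2$. The same holds for $g$, as one sees by translating every point of a convex combination by $\pm v$. Thus $\tilde\phi=g-\frac\lambda2|\cdot|^2$ lies between $\phi^-$ and $\phi^+$, and $-\lambda I\preceq\nabla^2\tilde\phi\preceq\lambda I$.

Let $\tilde P_F\propto e^{-\tilde\phi}\gamma$. Then
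$$\mathrm{TV}(P_F,\tilde P_F)\le\mathbb E_{P_F}|e^{\phi-\tilde\phi}-1|\le\mathbb E_{P_F}\big[\mathbf 1_{\Omega^c}\,e^{\lambda\operatorname{dist}(U,\Omega)^2}\big].$$
Comparing with one fixed good point and using (12) gives $\operatorname{dist}(U,\Omega)\le2|\xi|+4\sqrt N+|Z|$, where the last term is needed only in the location model. By Cauchy–Schwarz, the points $\xi$ that are not good contribute at most $e^{-N/8+C\lambda N}\le e^{-N/10}$. Good points contribute only in the location model, and their contribution is at most
$$\mathbb E\big[\mathbf 1\{|Z|>\rho\}e^{\lambda|Z|^2}\big]\le2^{N'/2}e^{-(1/4-\lambda)\rho^2}\le e^{-\rho^2/10}.$$

These terms are $o(1/(kn))$. Indeed, $N\ge k/2$ and $\log n\le\sqrt k\log k$. In (c), we have $\rho^2\ge k$. In (a), the hypothesis gives $D\le\sqrt p$ and $D^2\le k/\sqrt p$, so $D\le k^{1/3}$ and $\rho^2\ge ck^{2/3}$.

Finally, $|U|=O(k^{3/4})$ in probability under $P_F$, and hence under $\tilde P_F$. The covariance of $\tilde P_F$ is at most $2I$, so its mean has norm at most $k$. ∎

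For the exceptional $F$, put $\tilde P_F=\gamma$. The joint law of $F$ and $n+1$ observations then changes by $O(k^{-1/2})$ in total variation when $P_F$ is replaced by $\tilde P_F$. Also, the mean total variation distance between their conditional laws given $R$ is at most $2\,\mathrm{TV}(P_F,\tilde P_F)$. We may therefore calculate under $P_F$, with $F$ random, and transfer the conclusions.

### III.3 What the sample does not reveal

Let $\mathcal F$ be generated by $\mathcal D$ and all the values $T_j[\xi_i^{\otimes j}]$, for $j\ge0$ and $i\le n$. Let $\xi$ belong to the test point.

**Lemma III.3.** *Given $\mathcal F$ and $\xi$, the vector $F(\xi)$ has law $\mathcal N(\hat F,vI)$ with $v\le a^2$. With probability $1-o(1)$, we have $v\ge a^2/3$.*

*Proof.* The sample depends on $F$ only through the values $F(\xi_i)$, which are determined by the additional information in $\mathcal F$. The conditional law is therefore given by Gaussian projection. With $\theta=\xi/|\xi|$ and $\theta_i=\xi_i/|\xi_i|$,
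$$v=a^2\sum_jw_j\operatorname{dist}^2\big(\theta^{\otimes j},\ \operatorname{span}_i\theta_i^{\otimes j}\big),$$
where $w_j$ are the Poisson probabilities with mean $m|\xi|^2/N$.

With probability $1-o(1)$, this mean is at least the integer $m/2$, and then $\sum_{j\ge m/2}w_j\ge1/2$. Except with probability $(n+1)^2e^{-N^{3/5}/2}=o(1)$, all inner products between the $n+1$ directions are at most $N^{-1/5}$ in absolute value. For $j\ge m/2$, the Gram matrix of their $j$-th tensor powers then has off-diagonal absolute row sums at most $nN^{-6D/5}=o(1)$. The corresponding squared distances are thus $1-o(1)$, uniformly in $j$. ∎

### III.4 Proof of Theorem 5.1

**(a)** The hidden vector consists of $\eta$ and a subvector $\xi_h$ of $\xi$, which may be empty. Let $\bar\mu$ be its density given $\mathcal F$ and $R$. By Lemma III.3,
$$-\log\bar\mu(H)=\frac p2\log(2\pi)+\frac{N'}2\log(1+v)+\frac12\Big(|\xi_h|^2+\frac{|\eta-\hat F|^2}{1+v}\Big).$$
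The last bracket has the $\chi^2_p$ law. By Chebyshev's inequality, with probability at least $0.98-o(1)$,
$$-\log\bar\mu(H)\ge b:=\frac p2\log(2\pi e)+\frac{N'a^2}8-5\sqrt p.$$
It follows that
$$\mathbb P\big(H\in\hat C,\ |\hat C|\le e^b/100\big)\le0.03+o(1).$$
The marginal coverage is at least $1/2-o(1)$. So $|\hat C|>e^b/100$ with probability at least $0.47-o(1)$.

An oracle that knows $F$ can use the set
$$\{|\xi_h|^2+|\eta-F(\xi)|^2\le p+C\sqrt p\}.$$
Its log-volume is at most $\frac p2\log(2\pi e)+C\sqrt p$. For large $C$, its conditional probability under $P_F$ is at least $(1+\beta)/2$. Under $\tilde P_F$, this conditional probability is at least $\beta$ with probability $1-o(1)$. Hence, under $\tilde P_F$, with probability at least $0.4$,
$$\log\big(|\hat C|/\mathrm v_\beta\big)\ge N'a^2/8-C\sqrt p.$$
This holds on average over $F$, and therefore for some $F$. Equation (13) and the hypothesis complete the proof.

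**(b)** In the scale model, an interval $I$ has conditional coverage
$$\gamma(I)+c_0\sin(F(\xi))\,b(I),\qquad b(I)=\gamma(\sqrt2\,I)-\gamma(I).$$
Let $\epsilon_0=\frac12\min\{\alpha,\frac12-\alpha\}$, and take $c_0\le\epsilon_0/2$. If $|\gamma(I)-(1-\alpha)|>\epsilon_0$, the coverage error is at least $\epsilon_0/2$.

Otherwise, $\gamma(I)\in[\frac12+\epsilon_0,1-\epsilon_0]$. Such an interval contains a neighborhood of zero and is not the whole line. By compactness of the set of its possible extended endpoints, $b(I)\ge c>0$.

Since $\mathbb E\hat F^2\le a^2\le1/12$, we have $|\hat F|\le1$ and $v\ge a^2/3$ with probability at least $0.9$. The derivative of the sine exceeds $1/4$ on $[-1.3,1.3]$. On this event, Lemma III.3 therefore gives
$$\inf_u\mathbb E\big[\,|\sin F(\xi)-u|\ \big|\ \mathcal F,\xi\big]\ge ca.$$
The interval $\hat I(R)$ is determined by $\mathcal F$ and $\xi$, so its mean coverage error is at least $ca\ge c'D^{-1/2}$. Passing to $\tilde P_F$ costs $O(k^{-1/2})$, which is negligible because $D\le\sqrt k$.

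**(c)** Let $F'$ be a conditionally independent copy of $F$ given $\mathcal F$. By (13), taking $D\le c\sqrt k$ with $c$ small ensures that $N'a^2\ge200$. Given $\mathcal F$ and $\xi$, the difference $F(\xi)-F'(\xi)$ has law $\mathcal N(0,2vI)$. Its norm is thus at least $10$ with probability $1-o(1)$.

Two Gaussian densities with identity covariance and means this far apart have $L^1$ distance greater than $1.98$. For any estimator $\hat\mu$, the triangle inequality gives
$$\mathbb E\int|\hat\mu-P_F|\ge\frac12\,\mathbb E\int|P_F-P_{F'}|\ge0.99-o(1).$$
An estimator with $\int|\hat\mu|>2$ is improved by replacing it with zero, so we may assume that the loss is bounded. Passing to $\tilde P_F$ then changes the risk by $o(1)$, which proves the claim. ∎
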